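# Convex Combination ADMM for Random Matrix Completion: Rate and Step Size Threshold for Well-Conditioned Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Zhang and Li applied an alternating direction method of multipliers (ADMM) with a convex combination step to matrix completion. They proved convergence when the combination factor satisfies $1<\psi\le(1+\sqrt5)/2$ and the step sizes satisfy $\tau\beta<\psi$. We study this method, started from zero and without its optional proximal term, when each entry of a $\mu$-incoherent $n\times n$ matrix of rank $r$ and condition number $\kappa$ is observed independently with probability $p$. We assume that $\tau$ lies in a window that is nonempty once $p\ge C\kappa^2\mu r\log n/n$, with $C$ depending only on $\psi$ and $s=p\tau\beta$. For bounded $\kappa$ and fixed $\psi,s$, this is the optimal sampling order. For every $\psi>1$, the following holds with high probability. If $s<4\psi/(1+\psi)$ and $s$ avoids a discrete exceptional set, then all iterates after the first have rank $r$, track an explicit scalar recursion for all time, and converge linearly. If $s>4\psi/(1+\psi)$, they are exponentially unbounded. To leading order, the choice $\tau\beta=\psi$ does not improve the rate $\sqrt{1-p}$ of classical ADMM. In contrast, $\psi=2$ and $\tau\beta=2/p$ give a dimension-free iteration count, while classical ADMM needs at least $(8p)^{-1/2}$ iterations to halve the error.

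**Keywords:** matrix completion, alternating direction method of multipliers, convex combination, convergence rate

## 1. Introduction

In matrix completion, a matrix $M\in\mathbb R^{m\times n}$ of small rank $r$ must be recovered from its entries on an index set $\Omega$. Following Candès and Recht [4], one minimizes the nuclear norm among all matrices that agree with the data. Chen, He and Yuan [8] wrote this program in the separable form

$$\min\ \|X\|_*\quad\text{s.t.}\quad X-W=0,\quad W\in\mathbb U=\{W: W_{ij}=M_{ij},\ (i,j)\in\Omega\},\tag{1}$$

and solved it by ADMM. Put $L(X,W,Y)=\|X\|_*+\langle Y,X-W\rangle$ and $L_\sigma=L+\frac\sigma2\|X-W\|_F^2$. With penalty $1/\tau$ and dual step length $\gamma>0$, the scheme is

$$\begin{cases}X_k=\arg\min_X L_{1/\tau}(X,W_{k-1},Y_{k-1}),\\ W_k=\arg\min_{W\in\mathbb U}L_{1/\tau}(X_k,W,Y_{k-1}),\\ Y_k=Y_{k-1}+\gamma\tau^{-1}(X_k-W_k).\end{cases}\tag{2}$$

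We call the case $\gamma=1$ classical ADMM.

Yan, Zhang and Li [17] combined ADMM with the convex combination step of Malitsky [14]. Their method, IADMM, is closely related to the golden ratio methods in [6, 9]. They proved convergence for $1<\psi\le(1+\sqrt5)/2$ and $\tau\beta<\psi$, and left a larger range of the combination factor to future work. Their experiments, run at $\tau\beta=\psi$, show a pattern that this theorem does not explain. The iteration count depends on the sampling ratio $p$, but hardly on the dimension or the rank. It is natural to ask what determines this count, how large the parameters may be, and whether the convex combination is a source of acceleration.

For general convex problems, Chang and Yang [7] enlarged the range of the golden ratio primal-dual method to $\psi<1+\sqrt3$ and related it to the Chambolle–Pock method. Their step size condition does not improve as $p$ decreases. Local rates of ADMM have been described through the Friedrichs angle [1, 13], but for (1) they apply only after an identification phase. Cai, Candès and Shen [2] proposed steps of order $1/p$ for singular value thresholding on heuristic grounds. Ding and Chen [10] justified such steps for nonconvex singular value projection, with a sample size polynomial in $r$.

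On the statistical side, order $\mu rn\log n$ entries are necessary [5]. Hariri [11] and Yan et al. [16] recently proved that this many suffice for (1) to recover $M$. Specially designed nonconvex algorithms come close to this order [3] or attain it for every condition number [12]. These results do not describe the iterates of a solver for (1).

This paper gives such a description for IADMM and ADMM. We use Bernoulli sampling, the zero starting point, and no proximal term in the $W$-step. The threshold $\tau$ lies in the window (10), above the sampling noise and below the smallest nonzero singular value of $M$. With high probability the following hold.

1. For every $\psi>1$ and every $s=p\tau\beta<4\psi/(1+\psi)$ outside a discrete set, IADMM has rank $r$ iterates from the second step on. An explicit scalar recursion gives its whole trajectory and its linear rate, up to errors that vanish with $\tau/\sigma_r(M)$ (Theorem 4.1).
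2. For every $s>4\psi/(1+\psi)$, IADMM diverges (Theorem 4.2).
3. For fixed $p$, $1<\psi\le2$ and $\tau\beta=\psi$, IADMM has the same leading-order trajectory as ADMM with $\gamma=\psi-1$. Its leading-order rate is no better than that of classical ADMM (Corollary 4.1).
4. For $\psi=2$, $\tau\beta=2/p$ and a suitable $\tau$, the contraction factor tends to zero as the oversampling grows. Classical ADMM needs $(8p)^{-1/2}$ iterations to halve the error, whatever its penalty (Corollary 4.2).

The constants depend on $\psi$ and $s$. The sample size has the optimal order in $\mu$, $r$ and $n$, but unlike that of [12] it contains the factor $\kappa^2$.

The main tool is a pair of submultiplicative norms in which the centered sampling operator is small on all matrices, including those that depend on $\Omega$. Its probabilistic input, Lemmas 2.1 and 4.1, adapts Hariri's cumulant and trace method [11], which is also applied to nested masks in [12]. We prove the versions that we need.

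## 2. Preliminaries

This section fixes the model and records one deterministic estimate.

**Notation:** $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\circ$ is the entrywise product. The matrix units are $\mathsf E_{ij}$. The fixed matrix $M$ has compact singular value decomposition $U\Sigma V^{\mathrm T}$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We put $\kappa=\sigma_1/\sigma_r$ and $d=m+n$. The largest squared row norm of $U$ and $V$ is $\nu\in[1/d,1]$. Standard $\mu$-incoherence gives $\nu\le\mu r/\min(m,n)$.

**Definition 2.1.** Each position belongs to $\Omega$ independently with probability $p$. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and put

$$\mathcal R=p^{-1}\mathcal P_\Omega,\qquad \mathcal H=\mathcal R-\mathcal I,\qquad \epsilon=12000\sqrt{\nu\log d/p}.$$

**Definition 2.2.** The operator $D_\tau$ replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$. It is the proximal map of $\tau\|\cdot\|_*$ [2]. If $X=D_\tau(Q)$ and $G=Q-X$, then

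$$\|G\|\le\tau,\qquad\langle X,G\rangle=\tau\|X\|_*.\tag{3}$$

**Definition 2.3.** A matrix in $\mathbb C^{d\times d}$ is *flat* if it equals $F_1F_2^{\mathrm T}$, where $F_1,F_2$ have spectral norm at most $1$ and rows of norm at most $\sqrt\nu$.

The next lemma is a variant of [11, Lemma A.1]. Its proof uses the same construction, which is credited there to Albar, Junge and Zhao.

**Lemma 2.1.** Let $B_1,\dots,B_N$ be flat. Let $u_1,\dots,u_N$ be labels taking $v$ distinct values, and put $u_{N+1}=u_1$. Give each label $u$ an index $i(u)$ ranging over a set $I_u\subset\{1,\dots,d\}$. Then

$$\Big|\sum_{i}\prod_{l=1}^NB_l\big(i(u_l),i(u_{l+1})\big)\Big|\le d\,\nu^{N-v+1}.$$

*Proof.* Using the rows of the factors, write $B_l(i,j)=x_{l,i}^{\mathrm T}y_{l+1,j}$, with $l$ taken modulo $N$. Put $P_l(i)=y_{l,i}x_{l,i}^{\mathrm T}$. Each summand equals $\operatorname{tr}\prod_lP_l(i(u_l))$. For sums over any index set, flatness gives

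$$\|P_l(i)\|\le\nu,\quad\Big\|\sum_iP_l(i)\Big\|\le1,\quad\Big\|\sum_iP_l(i)P_l(i)^*\Big\|\le\nu,\quad\Big\|\sum_iP_l(i)^*P_l(i)\Big\|\le\nu.$$

Fix $i(u_1)$, and let $S$ be the sum of $\prod_lP_l(i(u_l))$ over the other indices. Each occurrence of $u_1$ is a factor of norm at most $\nu$. Any other label that occurs once can be summed in place, giving a factor of norm at most $1$.

For each remaining label $u$, adjoin a tensor factor with basis $\{0\}\cup I_u$. Replace its first, intermediate and last occurrences by

$$\sum_i\mathsf E_{0i}\otimes P_l(i),\qquad\sum_i\mathsf E_{ii}\otimes P_l(i),\qquad\sum_i\mathsf E_{i0}\otimes P_l(i),$$

respectively. These have norms at most $\sqrt\nu$, $\nu$ and $\sqrt\nu$. Compressing the resulting product to the basis vector $0$ in every adjoined factor gives $S$.

Thus a label other than $u_1$ with $j$ occurrences contributes $\nu^{j-1}$, and $\|S\|\le\nu^{N-v+1}$. Since $S$ begins with the factor $P_1(i(u_1))$, its rank is at most one, so $|\operatorname{tr}S|\le\|S\|$. Summing over $i(u_1)$ finishes the proof. ∎

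## 3. Algorithm

We state the method of [17] with zero proximal matrix, as in its experiments, and with zero initial values.

**Algorithm 1.** IADMM for matrix completion

---

Choose $\tau,\beta>0$ and $\psi>1$. Set $X_0=Z_0=W_0=Y_0=0$. For $k=1,2,\dots$ compute

$$\begin{cases}Z_k=(1-\psi^{-1})X_{k-1}+\psi^{-1}Z_{k-1},\\ X_k=D_\tau(Z_k-\tau Y_{k-1}),\\ W_k=\arg\min_{W\in\mathbb U}L_\beta(X_k,W,Y_{k-1}),\\ Y_k=Y_{k-1}+\beta(X_k-W_k).\end{cases}$$

---

We also start ADMM (2) from $X_0=W_0=Y_0=0$.

**Remark 3.1.** In both methods, induction shows that $Y_k$ is supported on $\Omega$ and that $W_k=X_k-\mathcal P_\Omega E_k$, where $E_k=X_k-M$ for $k\ge1$. Hence $X_k=D_\tau(Q_k)$, with $Q_1=0$ and

$$Q_{k+1}=(1-b)\sum_{j=1}^kb^{k-j}X_j-s\sum_{j=1}^k\mathcal RE_j-t\,\mathcal RE_k.\tag{4}$$

Here $0^0=1$, and

$$(b,s,t)=(1/\psi,\ p\tau\beta,\ 0)\ \text{ for IADMM},\qquad(b,s,t)=(0,\ p\gamma,\ p)\ \text{ for ADMM}.$$

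Put $\alpha=s+t$ and $\omega=bs+t$, so that $0<\omega<\alpha$. Define

$$e_1=1,\qquad e_2=1-\alpha,\qquad e_{k+1}=(2-\alpha)e_k-(1-\omega)e_{k-1}\quad(k\ge2).\tag{5}$$

Let $\lambda_1,\lambda_2$ be the roots of $\chi(z)=z^2-(2-\alpha)z+1-\omega$, ordered so that $\rho:=|\lambda_1|\ge|\lambda_2|$. Since $\chi(1)=\alpha-\omega>0$, we have $\lambda_1\ne1$. Also

$$e_k-\lambda_2e_{k-1}=\lambda_1^{k-2}(\lambda_1-1)\qquad(k\ge2).\tag{6}$$

We call the parameters *nonresonant* if $c_k:=1-e_k\ne0$ for all $k\ge2$.

**Remark 3.2.** For $k\ge1$, put $G_k=Q_k-X_k$ and $F_k=X_k-c_kM$. By convention, $Q_0=G_0=E_0=F_0=0$. Then for $k\ge1$,

$$F_{k+1}-(2-\alpha)F_k+(1-\omega)F_{k-1}=-\mathcal H(\alpha E_k-\omega E_{k-1})-\big(G_{k+1}-(1+b)G_k+bG_{k-1}\big).\tag{7}$$

*Proof.* Since $bt=0$, equation (4) gives

$$Q_{k+1}-(1+b)Q_k+bQ_{k-1}=(1-b)(X_k-X_{k-1})-\mathcal R(\alpha E_k-\omega E_{k-1}).$$

Substitute $Q_j=X_j+G_j$ and $\mathcal R=\mathcal I+\mathcal H$. For $j\ge1$ we have $X_j=F_j+c_jM$ and $E_j=F_j-e_jM$. The multiples of $M$ outside $\mathcal H$ cancel by (5). ∎

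**Lemma 3.1.**

(a) If $\alpha+\omega<4$, then $\rho<1$. If $\alpha+\omega>4$, then $\rho>1$ and $|e_k|\rho^{-k}$ has a positive limit. For IADMM, $\alpha+\omega<4$ means $s<4\psi/(1+\psi)$.

(b) For IADMM with fixed $\psi$, the resonant values of $s$ have no accumulation point in $(0,4\psi/(1+\psi))$.

(c) The parameters are nonresonant if $\alpha\le2\omega\le2$. This covers IADMM with $\psi\le2$ and $\tau\beta\le\psi/p$, and ADMM with $\gamma\le1$.

*Proof.* (a) We have $\chi(1)>0$ and $\chi(-1)=4-\alpha-\omega$. If $\chi(-1)>0$, then $0<\omega<2$, so $|\chi(0)|<1$ and both roots lie in the open unit disk. If $\chi(-1)<0$, then $\lambda_1<-1<\lambda_2<1$. By (6), the coefficient of $\lambda_1^k$ in $e_k$ is then nonzero.

(b) On a compact subinterval, $e_k\to0$ uniformly, so only finitely many $k$ matter. For $k\ge2$, $e_k-1$ is a polynomial in $s$ of degree $k-1$.

(c) Put $h=\alpha-\omega\in(0,\omega]$ and $S_k=e_1+\dots+e_k$. Summing (5) gives $e_{k+1}=(1-\omega)e_k-hS_k$. Therefore $\ell_k=(1-\omega)e_k^2+hS_k^2$ satisfies

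$$\ell_k=(1-\omega)(e_k-e_{k+1})^2+(1+\omega-h)e_{k+1}^2+hS_{k+1}^2.$$

It follows that $e_{k+1}^2\le\ell_k$ and

$$\ell_k-\ell_{k+1}=(1-\omega)(e_k-e_{k+1})^2+(2\omega-h)e_{k+1}^2\ge0.$$

For $k=1$ this difference is $(1-\omega)\alpha^2+(2\omega-h)(1-\alpha)^2$, which is positive because $\alpha>\omega$. Hence $e_k^2\le\ell_2<\ell_1\le1$ for $k\ge3$. Finally, $e_2<1$. ∎

## 4. Convergence analysis

We first construct the two norms and expand $D_\tau$ in them. We then prove the convergence and divergence theorems.

Until the end of the proof of Theorem 4.1, we identify a real $m\times n$ matrix $B$ with its symmetric dilation $\left(\begin{smallmatrix}0&B\\B^{\mathrm T}&0\end{smallmatrix}\right)$. This preserves the spectral norm, doubles the rank, and turns $D_\tau$ into soft thresholding of eigenvalues. Let $\Xi$ have upper right block $(p^{-1}\mathbf 1_{(i,j)\in\Omega}-1)_{ij}$ and zeros elsewhere. We extend $\mathcal H$ to $\mathbb C^{d\times d}$ by $\mathcal HB=(\Xi+\Xi^{\mathrm T})\circ B$.

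Let $J$ be the dilation of $UV^{\mathrm T}$, and let $K=\sigma_rM^{+}$, where $M^+$ is the pseudoinverse. Put

$$\Pi=\operatorname{diag}(UU^{\mathrm T},VV^{\mathrm T}),\quad\Pi^\perp=I-\Pi,\quad\mathcal P^\perp B=\Pi^\perp B\Pi^\perp,\quad\mathcal PB=B-\mathcal P^\perp B.$$

We use the following deterministic *letters*:

- $M/\sigma_1$, $J$ and $K$, each of weight $5$;
- $\Pi\exp(\mathrm i\ell K)$ for $\ell\in\mathbb Z$, of weight $5(1+|\ell|)^{1/3}$;
- $\nu\mathsf E_{ij}$ for $1\le i,j\le d$, of weight $5\sqrt d$.

Every contraction $B=\Pi B\Pi$ is flat, with factors $\Pi B$ and $\Pi$. Hence all letters are flat. The alphabet and its weights are invariant under adjoints, and the inverse fourth powers of the weights sum to at most $11/625<1/32$.

*Words* are formal expressions built by three rules.

1. A letter is a word, and it is *anchored*.
2. A product of two words is a word. It is anchored if at least one factor is.
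3. If $\mathcal W$ is anchored, then $\mathcal H(\mathcal W)$ is a word. It is not anchored.

The degree $\deg\mathcal W$ counts the occurrences of $\mathcal H$. The weight $w(\mathcal W)$ is the product of the weights of the letters. We also write $\mathcal W$ for the matrix that the word represents.

**Lemma 4.1.** Let $\mathcal W$ have degree $k\ge1$, let $q\ge2$ be even, and put $g=qk$. If $g\nu\le p$, then

$$\mathbb E\|\mathcal W\|^q\le d\,\big(12\sqrt{g\nu/p}\big)^g.$$

*Proof.* We bound the expected trace of the word $(\mathcal W\mathcal W^*)^{q/2}$, which has degree $g$. Place its $N$ letters in order on the edges of a path with vertices $0,\dots,N$, and give each vertex a matrix index. Each occurrence of $\mathcal H$ acts on a subpath. It contributes the entry of $\Xi+\Xi^{\mathrm T}$ indexed by the ends of that subpath. Join these two ends by a chord.

For any word, the chords form a forest. If the word is anchored, the two ends of the path lie in different components of this forest. Both facts follow together by induction on the three rules. Our forest therefore has $N+1-g$ components.

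Taking the trace identifies the vertices $0$ and $N$. Choose $\Xi$ or $\Xi^{\mathrm T}$ on each chord, which orients the chords in one of $2^g$ ways. Expand the expectation of the $g$ random factors in joint cumulants, indexed by partitions of the chords. The cumulant of a block vanishes unless all its chords carry the same position in the upper right block. In that case it is the cumulant $\varkappa_l$ of one entry, where $l$ is the size of the block.

We have $\varkappa_1=0$. Since $|\log(1+p(\exp z-1))|\le p$ for $|z|\le1/3$, Cauchy's estimate gives $|\varkappa_l|\le l!\,3^lp^{1-l}$.

Fix an orientation and a partition into $j$ blocks without singletons, so that $j\le g/2$. Within each block, identify all tails and identify all heads. Let $v$ vertices remain. The image of the forest has at most $j$ edges and at most $N+1-g$ components. Thus $v\le j+N+1-g$. No distinctness is imposed on the remaining indices, so Lemma 2.1 bounds the sum over them by $d\nu^{N-v+1}\le d\nu^{g-j}$.

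Over all partitions into $j$ blocks, the products of the factorials of the block sizes sum to $\binom{g-1}{j-1}g!/j!\le\binom{g-1}{j-1}g^{g-j}$. The expected trace is therefore at most

$$d\,2^g3^g\sum_{1\le j\le g/2}\binom{g-1}{j-1}(g\nu/p)^{g-j}\le d\,12^g(g\nu/p)^{g/2}.\qquad∎$$

**Lemma 4.2.** Suppose $\epsilon\le1$. With probability at least $1-d^{-15}$, all words satisfy

$$\|\mathcal W\|\le\epsilon^{\deg\mathcal W}w(\mathcal W).\tag{8}$$

*Proof.* Words of degree zero have norm at most $1$. Put $h=\lceil\log_2d\rceil\le3\log d$.

For a word of degree $1\le k\le2h$, take the least even $q$ with $qk\ge8h$. Then $q\ge4$ and $g=qk\le12h$, so $12\sqrt{g\nu/p}\le\epsilon/160$. Lemma 4.1 and Markov's inequality give

$$\mathbb P\{\|\mathcal W\|>(\epsilon/40)^kw(\mathcal W)\}\le d\,4^{-g}w(\mathcal W)^{-q}\le d^{-15}w(\mathcal W)^{-4}.$$

A word with $N$ letters has at most $4^N$ possible bracketings, and each allows at most $2^{2N-1}$ placements of $\mathcal H$. Hence

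$$\sum_{\mathcal W}w(\mathcal W)^{-4}\le\sum_{N\ge1}16^N32^{-N}=1.$$

So with probability at least $1-d^{-15}$, every word of degree $k\le2h$ has norm at most $(\epsilon/40)^kw(\mathcal W)$.

On this event we prove (8) for $k>2h$ by induction. A minimal subword $\mathcal W'$ of degree at least $h$ has degree $k'\in[h,2h]$. Expand its value as $\sum_{ij}\nu^{-1}\mathcal W'_{ij}\,(\nu\mathsf E_{ij})$. Replacing $\mathcal W'$ by the letter $\nu\mathsf E_{ij}$ gives a valid word of degree $k-k'$ and weight $5\sqrt d\,w(\mathcal W)/w(\mathcal W')$. Since $\sum_{ij}|\mathcal W'_{ij}|\le d^{3/2}\|\mathcal W'\|$ and $\nu^{-1}\le d$,

$$\|\mathcal W\|\le5d^3\,40^{-k'}\epsilon^kw(\mathcal W)\le\epsilon^kw(\mathcal W).\qquad∎$$

Let $\mathcal E$ be the event that (8) holds for all words. It does not depend on the algorithm or its parameters. From now on we work on $\mathcal E$, and all arguments are deterministic.

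For $B\in\mathbb C^{d\times d}$, define

$$|B|_a=\inf\Big\{\sum_j|z_j|\,\epsilon^{\deg\mathcal W_j}w(\mathcal W_j):\ B=\sum_jz_j\mathcal W_j\Big\},$$

where the sums are finite and the words are anchored. Define $|B|_w$ in the same way, allowing all words and also $I$, with degree $0$ and weight $1$.

**Lemma 4.3.** These are norms on $\mathbb C^{d\times d}$, invariant under adjoints, with the following properties.

(a) $\|B\|\le|B|_w\le|B|_a$ and $|\mathcal HB|_w\le\epsilon|B|_a$.

(b) $|AB|_w\le|A|_w|B|_w$ and $\max(|AB|_a,|BA|_a)\le|A|_w|B|_a$.

(c) The matrices $\Pi,J,K,M/\sigma_1$ have $|\cdot|_a\le5$. Also $|\mathcal PB|_a\le35|B|_w$.

(d) For real $y$, the inverse $R(y)$ of $M/\sigma_r-\mathrm iy\Pi$ on the range of $\Pi$, extended by zero, satisfies $|R(y)|_a\le C(1+|y|)^{-2/3}$ with an absolute constant $C$.

*Proof.* Both quantities are finite because the letters span $\mathbb C^{d\times d}$. They dominate the spectral norm by (8). The other claims up to (c) follow from the rules for words and from $\mathcal PB=\Pi B+B\Pi-\Pi B\Pi$.

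For (d), split a real $x$ into its integer and fractional parts. By (b) and (c), $|\Pi\exp(\mathrm ixK)|_a\le C(1+|x|)^{1/3}$. Hence

$$F(y):=\Pi(I-\mathrm iyK)^{-1}=\int_0^\infty\exp(-u)\,\Pi\exp(\mathrm iuyK)\,du$$

satisfies $|F(y)|_a\le C(1+|y|)^{1/3}$. Use $R(y)=KF(y)$ for $|y|\le1$, and $R(y)=(F(y)-\Pi)/(\mathrm iy)$ for $|y|>1$. ∎

The next lemma linearizes $D_\tau$. Its error bound vanishes with the tangent component $A$, even when the normal component $N$ is comparable to $\tau$.

**Lemma 4.4.** There are absolute constants $\delta,C>0$ with the following property. Let $c\ne0$ be real, put $g=|c|\sigma_r$, and let

$$Q=cM+\operatorname{sgn}(c)\,\tau J+A+N,$$

where $A=\mathcal PA$ and $N=\mathcal P^\perp N$ are real symmetric. Suppose that $\tau\le\delta g$, $|A|_a^2\le\delta\tau g$ and $|N|_w\le\tau/2$. Then $D_\tau(Q)$ has rank $2r$, and

$$|D_\tau(Q)-cM-A|_a\le C\,\frac{\tau+|A|_a}{g}\,|A|_a.\tag{9}$$

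*Proof.* By a change of sign and scaling, assume $c=\sigma_r=1$. Put $a=|A|_a$, so that $a\le\delta$. We block diagonalize $Q$ through a Riccati equation, as in [15].

The blocks $A_{11}=\Pi A\Pi$, $A_{12}=\Pi A\Pi^\perp$ and $A_{21}=A_{12}^{\mathrm T}$ have $|\cdot|_a\le Ca$. For small $\delta$, the matrix $Q_{11}=M+\tau J+A_{11}$ is invertible on the range of $\Pi$, with

$$Q_{11}^{-1}=\sum_{j\ge0}\big(-K(\tau J+A_{11})\big)^jK,\qquad|Q_{11}^{-1}|_a\le10.$$

On real matrices $T=\Pi^\perp T\Pi$, consider the map

$$T\mapsto(A_{21}+NT-TA_{12}T)Q_{11}^{-1}.$$

By Lemma 4.3(b), it maps a ball $|T|_a\le C'a$ into itself and is a contraction there, for an absolute $C'$ and small $\delta$. Let $T$ be its fixed point, and put

$$S=I+T-T^{\mathrm T},\qquad\Theta=Q_{11}+A_{12}T,\qquad\Theta'=N-A_{21}T^{\mathrm T}.$$

The fixed point equation and its transpose give $QS=S(\Theta+\Theta')$. Moreover, $|S-I|_a\le Ca$ and $|S^{-1}|_w\le2$.

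The matrices $\Theta$ and $\Theta'$ act on the ranges of $\Pi$ and $\Pi^\perp$. Since $Q$ is symmetric, both are diagonalizable with real eigenvalues. For small $\delta$ we have $\|\Theta-M\|\le1/2$, so the $2r$ eigenvalues of $\Theta$ have modulus at least $1/2>\tau$. Also $\|\Theta'\|\le\tau/2+Ca^2<\tau$. This proves the rank statement and gives

$$Q-D_\tau(Q)=SG'S^{-1},\qquad G'=\tau\operatorname{sgn}\Theta+\Theta'.$$

Let $\Theta_0=M+\tau J$. Then $\operatorname{sgn}\Theta_0=J$ and $|\Theta-\Theta_0|_a\le Ca$. With inverses taken on the range of $\Pi$,

$$\operatorname{sgn}\Theta-J=\frac1\pi\int_{\mathbb R}(\Theta-\mathrm iy)^{-1}(\Theta_0-\Theta)(\Theta_0-\mathrm iy)^{-1}\,dy.$$

By Lemma 4.3(d) and a Neumann series, both resolvents have $|\cdot|_a\le C(1+|y|)^{-2/3}$. Hence $|\operatorname{sgn}\Theta-J|_a\le Ca$. It follows that $|G'-\tau J-N|_a\le C(\tau+a)a$ and $|G'|_w\le C\tau$. Finally,

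$$|SG'S^{-1}-G'|_a=\big|\big((S-I)G'-G'(S-I)\big)S^{-1}\big|_a\le C\tau a.$$

Since $D_\tau(Q)-M-A=\tau J+N-SG'S^{-1}$, this proves (9). ∎

We can now state the convergence theorem. Its hypothesis is the window

$$C_0\,\epsilon\,\sigma_1\le\tau\le\sigma_r/C_0,\tag{10}$$

where $C_0\ge1$. This window is nonempty exactly when $p\ge(12000\,C_0^2)^2\kappa^2\nu\log d$. In that case $\epsilon\le1$, so $\mathbb P(\mathcal E)\ge1-d^{-15}$. We write $\eta=\tau/\sigma_r$.

**Theorem 4.1.** Consider Algorithm 1 or ADMM (2), started from zero, with nonresonant parameters satisfying $\alpha+\omega<4$. Fix $\theta\in(\rho,1)$. There are constants $C_0,C$, depending only on $(b,s,t,\theta)$, such that the following hold on $\mathcal E$ whenever $\tau$ satisfies (10).

(i) For every $k\ge2$, the $m\times n$ iterate $X_k$ has rank $r$, and

$$\|X_k-(1-e_k)M\|\le C\tau\theta^k.\tag{11}$$

The sequence $(X_k,W_k,Y_k)$ converges to a saddle point $(M,M,Y^*)$ of problem (1).

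(ii) The asymptotic rate satisfies

$$\Big|\limsup_{k\to\infty}\|X_k-M\|^{1/k}-\rho\Big|\le C\sqrt\eta.$$

(iii) If $(\alpha,\omega)=(2,1)$, then $\|X_k-M\|\le C\tau(C\sqrt\eta)^{k-4}$ for all $k\ge4$.

*Proof.* Constants denoted by $C$ do not depend on $k$ or $C_0$. We take $C_0$ large in terms of them.

*Step 1: decomposition.* Put $\varsigma_k=\operatorname{sgn}c_k$, with $\varsigma_0=\varsigma_1=0$. For $k\ge1$, define $A_k=\mathcal PA_k$, $N_k=\mathcal P^\perp N_k$ and $\Delta_k$ by

$$Q_k=c_kM+\varsigma_k\tau J+A_k+N_k,\qquad F_k=A_k+\Delta_k.$$

These three matrices vanish for $k=1$, and we set them to zero for $k=0$. We have $\mathcal PG_k=\varsigma_k\tau J-\mathcal P\Delta_k$. When $\mathcal P$ is applied to (7), the terms with $\Delta_{k+1}$ cancel. This leaves

$$A_{k+1}-(2-\alpha)A_k+(1-\omega)A_{k-1}=f_k,\tag{12}$$

where

$$\begin{aligned}f_k={}&\mathcal P\big[(1-b-\alpha)\Delta_k+(b+\omega-1)\Delta_{k-1}-\mathcal H(\alpha E_k-\omega E_{k-1})\big]\\&-\big(\varsigma_{k+1}-(1+b)\varsigma_k+b\varsigma_{k-1}\big)\tau J.\end{aligned}$$

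Since $\mathcal P^\perp X_j=\mathcal P^\perp E_j=\mathcal P^\perp\Delta_j$, equation (4) also gives

$$|N_{k+1}|_w\le C\sum_{j=1}^k\big(|\Delta_j|_a+|\mathcal HE_j|_w\big).\tag{13}$$

We have $|e_k|\le C\theta^k$, so $c_k\to1$. Hence the multiple of $J$ in $f_k$ vanishes for large $k$. By nonresonance, $\inf_{k\ge2}|c_k|>0$.

*Step 2: proof of (i).* We show by induction that

$$|\Delta_j|_a+|\mathcal HE_j|_w\le C_0^{-1/2}\tau\theta^j\qquad(j\ge1).\tag{14}$$

For $j=1$, the left side is $|\mathcal HM|_w\le5\epsilon\sigma_1\le5\tau/C_0$, which suffices for large $C_0$.

Suppose that (14) holds for $j\le k$. Then $|f_j|_a\le C\tau\theta^j$ for $j\le k$. The solution of (12) is

$$A_{k+1}=\sum_{j=1}^ku_{k+1-j}f_j,\qquad u_l=\sum_{i=0}^{l-1}\lambda_1^i\lambda_2^{l-1-i}.$$

Since $|u_l|\le l\rho^{l-1}$ and $\rho<\theta$, this formula and (13) yield

$$|A_{k+1}|_a\le C\tau\theta^{k+1},\qquad|N_{k+1}|_w\le CC_0^{-1/2}\tau\le\tau/2.$$

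Because $\eta\le1/C_0$, Lemma 4.4 applies with $c=c_{k+1}$. It gives the rank statement and

$$|\Delta_{k+1}|_a\le C\eta\tau\theta^{k+1}.\tag{15}$$

Therefore $E_{k+1}=A_{k+1}+\Delta_{k+1}-e_{k+1}M$ satisfies

$$|\mathcal HE_{k+1}|_w\le\epsilon|E_{k+1}|_a\le C\epsilon\sigma_1\theta^{k+1}\le CC_0^{-1}\tau\theta^{k+1}.$$

This closes the induction. The bounds on $A_k$ and $\Delta_k$ give (11).

The errors $E_k$ are summable. Hence $W_k\to M$, and $Y_k=(s/\tau)\sum_{j\le k}\mathcal RE_j$ has a limit $Y^*$ supported on $\Omega$. Passing to the limit in (4) gives $M=D_\tau(M-\tau Y^*)$, that is, $-Y^*\in\partial\|M\|_*$. These are the saddle point conditions.

*Step 3: the upper bound on the rate.* Let $k_0\ge4$ be the least integer such that $c_k>0$ for all $k\ge k_0-1$. For these $k$ put $B_k=A_k-e_kM$, so that

$$Q_k=M+\tau J+B_k+N_k,\qquad E_k=B_k+\Delta_k.$$

We claim that $|\Delta_k|_a\le C\eta|B_k|_a$. If $|B_k|_a\ge\tau$, this follows from (15). Otherwise it follows from Lemma 4.4 with $c=1$ and $A=B_k$. In particular,

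$$\tfrac12|B_k|_a\le|E_k|_a\le2|B_k|_a.\tag{16}$$

Since $\epsilon\le\eta$, we obtain $|f_k|_a\le C\eta(|B_k|_a+|B_{k-1}|_a)$ for $k\ge k_0$. By (5), the sequence $B_k$ also satisfies (12) for these $k$.

Put $B_k'=B_k-\lambda_2B_{k-1}$. For a suitable $\zeta=C\sqrt\eta\le1$,

$$B'_{k+1}=\lambda_1B'_k+f_k,\qquad B_k=\lambda_2B_{k-1}+B'_k,\qquad|f_k|_a\le\zeta^2\big(|B'_k|_a+|B_{k-1}|_a\big).\tag{17}$$

Let $\Phi_k^\pm=|B'_k|_a\pm\zeta|B_{k-1}|_a$. The triangle inequality in (17) gives

$$\Phi^+_{k+1}\le(\rho+2\zeta)\Phi^+_k.$$

With (16), this proves the upper bound in (ii).

If $(\alpha,\omega)=(2,1)$, then $\lambda_1=\lambda_2=0$ and $e_k=0$ for $k\ge3$. Thus $k_0=4$, $B'_k=B_k$ and $\Phi_4^+\le C\tau$, which proves (iii).

*Step 4: the lower bound on the rate.* We may assume $\rho>0$, and take $C_0$ so large that $2\zeta<\rho$. By (6) and Step 2,

$$|B'_{k_0}|_a\ge\rho^{k_0-2}|\lambda_1-1|\sigma_1-C\tau,\qquad|B_{k_0-1}|_a\le C\sigma_1.$$

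Hence $\Phi_{k_0}^\pm>0$ for large $C_0$.

If $|\lambda_2|=\rho$, then (17) gives $\Phi_{k+1}^+\ge(\rho-2\zeta)\Phi_k^+$. If $|\lambda_2|<\rho$, take $C_0$ so large that $|\lambda_2|+3\zeta\le\rho$. Then

$$\Phi^-_{k+1}\ge(\rho-2\zeta)|B'_k|_a-\zeta(|\lambda_2|+\zeta)|B_{k-1}|_a\ge(\rho-2\zeta)\Phi_k^-.$$

In both cases $\limsup|B_k|_a^{1/k}\ge\rho-2\zeta$. All norms on a finite-dimensional space give the same root rate, so (16) completes the proof. ∎

We next show that the bound on $p\tau\beta$ cannot be raised. Instability of the linearization is not enough for this, since thresholding could keep the iterates bounded. We exclude that possibility with a multiplier argument of Zames–Falb type [18]. All matrices are again of size $m\times n$.

**Theorem 4.2.** Let $\psi>1$ and $s=p\tau\beta>4\psi/(1+\psi)$, and fix $\Lambda\in(1,\rho)$. There is a constant $C_0$, depending only on $(\psi,s,\Lambda)$, such that on $\mathcal E$ and under (10), Algorithm 1 satisfies

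$$\limsup_{k\to\infty}\|X_k\|_F^{1/k}\ge\Lambda.$$

*Proof.* Suppose not. Then $\widehat X(z)=\sum_{k\ge1}X_kz^{-k}$ converges absolutely on $|z|=\Lambda$.

On $\mathcal E$ we have $\|\mathcal HM\|\le5\epsilon\sigma_1$. Since $\|M\|_*\le\|M\|_F^2/\sigma_r$,

$$\langle M,\mathcal RM\rangle\le(1+5\epsilon\kappa)\|M\|_F^2\le2\|M\|_F^2\tag{18}$$

whenever $5\epsilon\kappa\le1$. This holds for large $C_0$. Put $\|B\|_\Omega^2=\langle B,(\mathcal I+\mathcal R)B\rangle$.

By (4), the sequence $G_k^0=G_k-s(k-1)\mathcal RM$ has transform $-\mathcal T(z)\widehat X(z)$, where

$$\mathcal T(z)=\Big(1-\frac{1-b}{z-b}\Big)\mathcal I+\frac{s}{z-1}\mathcal R.$$

For $|z|=\Lambda$ and $0\le x<\Lambda$,

$$\operatorname{Re}(z+\Lambda)=\frac{|z+\Lambda|^2}{2\Lambda},\qquad\operatorname{Re}\frac{z+\Lambda}{z-x}=\frac{|z+\Lambda|^2}{2\Lambda}\cdot\frac{\Lambda-x}{|z-x|^2}.$$

Using $|z-b|\ge\Lambda-b$ and $|z-1|\le\Lambda+1$, we find that the Hermitian part of $(z+\Lambda)\mathcal T(z)$ is at least

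$$\frac{|z+\Lambda|^2}{2\Lambda}\Big(\frac{\Lambda-1}{\Lambda-b}\,\mathcal I+\frac{s(\Lambda-1)}{(\Lambda+1)^2}\,\mathcal R\Big)\succeq c\,|z+\Lambda|^2(\mathcal I+\mathcal R).\tag{19}$$

Here and below, positive constants $c,C$ depend only on $(\psi,s,\Lambda)$.

Define $S^2=\sum_k\Lambda^{-2k}\|X_{k+1}+\Lambda X_k\|_\Omega^2$. Since $X_1=0$, an alternating telescoping sum gives

$$\|X_k\|_\Omega\le\sqrt k\,\Lambda^kS.$$

By (3),

$$\langle X_k,G_{k+1}+\Lambda G_k\rangle\ge(\Lambda-1)\tau\|X_k\|_*.$$

Multiply this by $\Lambda^{-2k}$ and sum over $k$. Because $X_1=G_1^0=0$, Parseval's identity and (19) give

$$\begin{aligned}cS^2+(\Lambda-1)\tau\sum_k\Lambda^{-2k}\|X_k\|_*&\le s\sum_k\Lambda^{-2k}\big(k+\Lambda(k-1)\big)\langle X_k,\mathcal RM\rangle\\&\le CS\|M\|_F.\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality for $\mathcal R$ and (18). Consequently $S\le C\|M\|_F$, and

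$$\|X_k\|_F\le C_1\sqrt k\,\Lambda^k\|M\|_F,\qquad\tau\|E_k\|_*\le C_1\Lambda^{2k}\|M\|_F^2,\tag{20}$$

where $C_1$ does not depend on $C_0$.

By Lemma 3.1(a), there is an index $k_1$, depending only on $(\psi,s,\Lambda)$, such that

$$|c_{k_1}|>C_1\sqrt{k_1}\,\Lambda^{k_1}+1.$$

Take the inner product of (7) with $M$. By (3), (10) and (20),

$$|\langle\mathcal HE_k,M\rangle|\le\|E_k\|_*\|\mathcal HM\|\le\frac{5C_1\Lambda^{2k}}{C_0}\|M\|_F^2,\qquad|\langle G_k,M\rangle|\le\tau\|M\|_*\le\frac{\|M\|_F^2}{C_0}.$$

Solving the resulting scalar recursion up to $k_1$ shows that $|\langle F_{k_1},M\rangle|\le\|M\|_F^2$ for large $C_0$. Thus $\|X_{k_1}\|_F\ge(|c_{k_1}|-1)\|M\|_F$, which contradicts (20). ∎

Finally, we compare IADMM with ADMM. We begin with the rule $\tau\beta=\psi$ used in the experiments of [17].

**Corollary 4.1.** Fix $p\in(0,1)$ and $\psi\in(1,2]$. Let $X_k$ be generated by Algorithm 1 with $\tau\beta=\psi$. Let $X_k'$ be generated by ADMM from zero, with the same $\tau$ and with $\gamma=\psi-1$. On $\mathcal E$ and under (10),

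$$\|X_k-X_k'\|\le C\tau\theta^k,$$

where $C_0$, $C$ and $\theta<1$ depend only on $(p,\psi)$. Both methods have the same value $\rho\ge\sqrt{1-p}$. Equality holds when $\psi\ge2/(1+\sqrt{1-p})$, and in particular for classical ADMM.

*Proof.* Both methods have $(\alpha,\omega)=(p\psi,p)$. These parameters satisfy $\alpha+\omega<4$ and are nonresonant by Lemma 3.1(c), so (11) applies to both. The product of the roots is $1-p$. The roots have equal modulus when $(2-p\psi)^2\le4(1-p)$, which for $\psi\le2$ is the stated condition. ∎

The product of the roots remains $1-p$ for every $\psi>1$ under this rule. Enlarging $\psi$ while keeping $\tau\beta=\psi$ therefore cannot bring $\rho$ below $\sqrt{1-p}$. A larger step does.

**Corollary 4.2.** Put $\Gamma=p/(\kappa^2\nu\log d)$. There are absolute constants $C_0,C$ such that, if $\Gamma\ge C$, the following hold with probability at least $1-d^{-15}$.

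(i) Algorithm 1 with $\psi=2$, $\tau=C_0\epsilon\sigma_1$ and $\beta=2/(p\tau)$ has rank $r$ iterates for $k\ge2$, and

$$\|X_k-M\|_F\le\Gamma^{-(k-4)/8}\|M\|_F\qquad(k\ge4).$$

(ii) Classical ADMM from zero, with any fixed penalty, satisfies

$$\|X_k-M\|_F\ge(1-k\sqrt{2p})\|M\|_F\qquad(k\ge1).$$

*Proof.* (i) Here $(b,s,t)=(1/2,2,0)$ and $(\alpha,\omega)=(2,1)$. Take $C_0$ from Theorem 4.1 with $\theta=1/2$. Then $\eta=12000\,C_0\Gamma^{-1/2}$, so (10) holds for large $\Gamma$. Since $X_k-M$ has rank at most $2r$, Theorem 4.1(iii) bounds the relative Frobenius error by $C\eta(C\sqrt\eta)^{k-4}$. For large $\Gamma$ we have $C\eta\le1$ and $C\sqrt\eta\le\Gamma^{-1/8}$.

(ii) For $\gamma=1$ we have $Q_2=2\mathcal P_\Omega M$, and for $k\ge2$,

$$Q_{k+1}=(\mathcal I-\mathcal P_\Omega)X_k+\mathcal P_\Omega G_k+\mathcal P_\Omega M.$$

By (3), $\|X_k\|_F^2+\|G_k\|_F^2\le\|Q_k\|_F^2$. Hence $\|Q_{k+1}\|_F\le\|Q_k\|_F+\|\mathcal P_\Omega M\|_F$. With (18), this gives

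$$\|X_k\|_F\le k\|\mathcal P_\Omega M\|_F\le k\sqrt{2p}\,\|M\|_F.\qquad∎$$

**Remark 4.1.** Let $m=n$, let $\mu,r,\kappa$ be bounded, and let $p=n^{-a}$ with $0<a<1$. For large $n$, the tuned IADMM reaches relative error $n^{-10}$ in a number of iterations that depends only on $a$. Classical ADMM needs at least $n^{a/2}/\sqrt8$ iterations to reach relative error $1/2$.

## 5. Comparison with numerical experiments

We report no new computations. Instead we compare recursion (5) with Tables 1–3 of [17]. Those runs use $\psi=1.618$, $\tau\beta=\psi$, $1000\le n\le10000$ and $r\in\{5,10\}$. They stop when the relative change of $X_k$ is at most $10^{-6}$.

For these parameters the roots are complex and $\rho=\sqrt{1-p}$. Solving (5) gives

$$|e_k-e_{k-1}|=\frac{|\operatorname{Im}(\lambda_1^{k-2}(\lambda_1-1)^2)|}{|\operatorname{Im}\lambda_1|}\le\frac{p(\psi-1)}{|\operatorname{Im}\lambda_1|}(1-p)^{(k-2)/2}.$$

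Table 1 lists the value of $k$ at which this envelope equals $10^{-6}$. No parameter is fitted.

**Table 1.** Predicted and published iteration counts of IADMM

| $p$ | Predicted | Published, $n=10000$ | Published, all sizes |
|---|---|---|---|
| 0.3 | 75.8 | 75–76 | 70–76 |
| 0.4 | 54.4 | 54–55 | 54–56 |
| 0.5 | 41.3 | 41–42 | 41–45 |

The agreement illustrates Theorem 4.1 but does not follow from it, because our constants are too large for (10) to cover these instances.

The ADMM baseline in [17] takes 99–109 iterations, and its dual step length is not reported. Corollary 4.1 shows that, within the window (10), the convex combination does not produce such a gap at leading order.

## 6. Conclusion

For random matrix completion from the zero starting point, with $\tau$ in the window (10), the step size threshold of IADMM is $\tau\beta=4\psi/(p(1+\psi))$ for every $\psi>1$. Above it the method diverges. Below it, apart from a discrete set of resonant values, a scalar recursion gives the trajectory and the rate to leading order. For bounded $\kappa$ and fixed $\psi$ and $p\tau\beta$, the optimal order of observations suffices. In this regime, acceleration over classical ADMM comes from a dual step of order $1/p$.

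The proofs do not cover the threshold itself or the resonant values below it, and their constants are not uniform as $p\tau\beta\to0$. It also remains open whether a varying $\tau$ removes the factor $\kappa^2$.
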